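# Exponential lower bounds for ADMM with block anti-upper triangular constraints and moderate proximal terms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far apart the penalty parameters of the proximal ADMM must be when each of $m$ block anti-upper triangular constraints has its own penalty. All parameters are fixed across iterations. In two regimes, we show that the penalties must spread exponentially in $m$, even when the condition number $\kappa$ is a large constant.

In the first regime, the proximal operator of each smooth block is a function of the Hessian of its penalty term and is at most $\theta$ times that Hessian, with $1+\theta<(\kappa/40)^2$. The necessary growth factor per row is then of order $\kappa/\sqrt{1+\theta}$. On a single banded instance, every such tuning that converges from all starting points needs exponentially many iterations. Large proximal terms on the nonsmooth blocks attain both bounds, up to a constant in the base and a factor polynomial in $\kappa$.

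In the second regime, the bound $\theta$ applies to the nonsmooth blocks instead, and there are at least $16(1+2\theta)$ of them. A factor of order $\kappa^2$ per row is then necessary for convergence on all convex objectives. This order is sufficient for arbitrary positive definite proximal terms on those blocks.

## 1. Introduction

We study the proximal ADMM of Deng, Su and Huang (2026) on problems of the form

$$
\min_{x,y}\ \sum_{i=1}^p f_i(x_i)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad \sum_{i=1}^p C_ix_i+By=\mathbf b. \tag{1}
$$

Here $B=(B_{jl})$ is block upper triangular with invertible diagonal blocks. The $g_j$ are smooth and the $f_i$ may be nonsmooth. Blocks are updated in the order $x_1,\dots,x_p,y_m,\dots,y_1$, and with its columns in this order the constraint matrix is block anti-upper triangular. A feasible problem satisfying the row-wise range and injectivity assumptions of Deng et al. takes the form (1) once each block row is restricted to the range of its last nonzero block.

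**Example 1: Linear recursions.** The constraints $y_j=\sum_{d=1}^3M_dy_{j+d}+x_j$ describe a controlled system over $m$ steps. If the recursion is stable, $\|B\|$ and $\|B^{-1}\|$ are bounded independently of $m$.

**Example 2: Square linear systems.** An orthogonal change of rows makes any invertible matrix anti-upper triangular. It leaves the primal iterates of ADMM with a common penalty unchanged. The divergent example of Chen et al. (2016) therefore already shows that equal penalties can fail for this structure.

Deng et al. dispense with the classical range assumption by giving block row $j$ its own penalty $\beta_j$. Their Lemma 1 selects these penalties one at a time, each sufficiently large. Since large penalties slow the method down, it matters whether their growth comes from the proof or from the algorithm. In the two regimes of Table 1, we show that it comes from the algorithm, and we determine its order.

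*Table 1. Growth factor of the penalties per block row, for parameters fixed across iterations.*

| Restriction in the lower bound | Necessary | Sufficient |
|---|---|---|
| Spectral proximal terms of weight $\le\theta$ on the smooth blocks, $1+\theta<(\kappa/40)^2$ | $\kappa/(40\sqrt{1+\theta})$ on average (Theorem 1) | $100\kappa/\sqrt{1+\theta}$, with large terms on the nonsmooth blocks (Theorem 3) |
| Proximal terms of weight $\le\theta$ on $p\ge16(1+2\theta)$ nonsmooth blocks, $\kappa\ge20$ | $\kappa^2/400$ at every row (Theorem 4) | $36\kappa^2$, with any positive definite terms on these blocks (Theorem 5) |

### 1.1. Related works

**Convergence with several penalties.** Wang et al. (2019) analyze nonconvex ADMM with one penalty under the range assumption. Zeng et al. (2021) use one penalty per layer of a neural network, and Li and Yuan (2025) use one per time step of a dynamical system. Like Deng et al., they give sufficient conditions on the penalties.

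**Counterexamples and lower bounds.** Chen et al. (2016) prove divergence with three blocks by an eigenvalue computation. Xu and Wang (2026) construct periodic orbits when the third block is the identity. Both use a common penalty. Rate lower bounds are known for two blocks (Nishihara et al., 2015; Chen et al., 2026) and for symmetrized multi-block variants (Xiao et al., 2019). We know of no earlier lower bound on the spread of row-wise penalties, and of no exponential iteration bound at fixed condition number.

**Borrowed tools.** Our upper bounds use the diagonal similarity of Young (1954), a small-gain argument in the sense of Zames (1966), and the uniformized Kurdyka–Łojasiewicz (KL) inequality of Bolte et al. (2014). The merit function in Theorem 5 is of the kind used by Deng et al. Theorem 4 prescribes a cycle and then fits an objective to it, a strategy developed by Goujaud et al. (2023).

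### 1.2. Contributions

- In the first regime of Table 1, one banded instance forces exponentially spread penalties and exponentially many iterations. The penalties need not be monotone and may be tuned to the instance.
- We prove global convergence with a growth factor of the same order, for general nonconvex objectives and large proximal terms on the nonsmooth blocks.
- In the second regime, the factor is of order $\kappa^2$. The proximal operators of the smooth blocks are then arbitrary, and the spread remains exponential when every scalar constraint has its own penalty.
- A three-variable example shows that condition A(4) of Deng et al., as printed, does not ensure convergence.

### 1.3. Notation

We write $f=\sum_if_i$, $g=\sum_jg_j$, $C=[C_1\cdots C_p]$, $\|u\|_M^2=u^*Mu$, $\Delta u^k=u^k-u^{k-1}$ and $a^+=\max(a,0)$. The limiting subdifferential is $\partial$. The matrix $D=\operatorname{diag}(\beta_jI)$ acts both on residuals and on $y$, which have the same block sizes.

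### 1.4. Organization

Section 2 states the results, Section 3 works through the three-variable example, and Section 4 concludes. The proofs are in Appendix A.

## 2. Penalty growth for the proximal ADMM

We use the following assumption throughout. Its normalizations can be arranged by scaling the objective and the constraint.

**Assumption 1.**

*A(1) Each $f_i$ is proper, lower semicontinuous and coercive. Each $g_j$ is bounded below and has a $1$-Lipschitz gradient.*

*A(2) $\|B^{-1}\|\le1$ and $\|[C\ \ B]\|\le\kappa$.*

With $r=Cx+By-\mathbf b$, the augmented Lagrangian is $\mathcal L=f(x)+g(y)+\langle\lambda,r\rangle+\frac12\|r\|_D^2$.

> **Algorithm 1 (proximal ADMM).** Fix $\beta_j>0$, $R_i\succeq0$ and $Q_j\succeq0$. For $k=1,2,\dots$:
> 1. For $i=1,\dots,p$, let $x_i^k$ minimize $\mathcal L+\frac12\|x_i-x_i^{k-1}\|_{R_i}^2$.
> 2. For $j=m,\dots,1$, let $y_j^k$ minimize $\mathcal L+\frac12\|y_j-y_j^{k-1}\|_{Q_j}^2$.
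> 3. Set $\lambda^k=\lambda^{k-1}+Dr^k$.
>
> Each minimization uses the latest values of the other variables.

Write $G=B^{\mathsf T}DB=S+N+N^{\mathsf T}$, where $S=\operatorname{diag}(S_j)$ and $N$ is strictly block lower triangular. Put $Q=\operatorname{diag}(Q_j)$ and $P=Q-N$. Steps 2 and 3 give

$$
\nabla g(y^k)+B^{\mathsf T}\lambda^k=-P\Delta y^k,\qquad \Delta\lambda^k=Dr^k. \tag{2}
$$

When $g=0$, these equations determine $(y^k,\lambda^k)$, because $G+P=Q+S+N^{\mathsf T}$ is invertible. We measure progress by the KKT residual

$$
\mathrm{Res}^k=\max\big\{\operatorname{dist}(0,\partial f(x^k)+C^{\mathsf T}\lambda^k),\ \|\nabla g(y^k)+B^{\mathsf T}\lambda^k\|,\ \|r^k\|\big\}.
$$

Let $Y(x)=B^{-1}(\mathbf b-Cx)$ and $\Phi=f+g\circ Y$. A start is *consistent* if $f(x^0)<\infty$, $y^0=Y(x^0)$ and $B^{\mathsf T}\lambda^0=-\nabla g(y^0)$.

We say that Algorithm 1 *converges globally* if, from every start, the iterates are bounded, $\mathrm{Res}^k\to0$, and all limit points are KKT points. If $\Phi$ has the KL property, we also require the whole sequence to converge.

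### 2.1. Moderate proximal terms on the smooth blocks

Call $Q_j$ *spectral* if $Q_j=\phi_j(S_j)$ for some nonnegative function $\phi_j$, which may be tuned to the instance. The usual choices $0$, $qI$, $\theta S_j$ and $\|S_j\|I-S_j$ are spectral.

#### 2.1.1. Lower bounds

**Theorem 1 (Penalty spread).** *For $m\ge4$ and $\kappa>40$ there is an instance of (1) satisfying Assumption 1, with $p=2$, blocks of dimension $O(\log\kappa)$ and $B_{jl}=0$ for $l>j+3$, that has the following property.*

*Take any penalties, any $R_i\succeq0$, and spectral $Q_j\preceq\theta S_j+\tau\beta_jI$ with $\theta,\tau\ge0$. Put*

$$
W=1+\theta+\sqrt\tau,\qquad \rho=\frac{\kappa}{40\sqrt W}.
$$

*If $\rho>1$ and the iterates are bounded from every start, then*

$$
\max(\beta_{m-1},\beta_m)\ \ge\ \rho^{\,m-3}\min(\beta_1,\beta_2).
$$

**Theorem 2 (Iteration count).** *Under the hypotheses of Theorem 1, run Algorithm 1 from the consistent start with $x^0=(1,1)$, for which $\Phi(x^0)-\inf\Phi=2$. If $\mathrm{Res}^k\to0$, then*

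$$
\mathrm{Res}^k\ge\tfrac12\qquad\text{for all }k\le200\rho^{\,m-1}/W.
$$

For classical ADMM the base is $\kappa/40$. The parameter $\tau$ covers the linearizing choice $Q_j=\|S_j\|I-S_j$ when the penalties are nondecreasing. In that case $\theta=0$ and $\tau=\kappa^2$ are admissible, and the base is of order $\sqrt\kappa$.

The instance consists of small subsystems that share only their parameters. Most are triangular $3\times3$ complex linear systems. The trace of a matrix governing their iteration has an imaginary part that spectral proximal terms cannot change, and stability forces this imaginary part to be small.

#### 2.1.2. Matching upper bound

**Theorem 3 (Global convergence and complexity).** *Let Assumption 1 hold and let $1\le1+\theta\le\kappa^2$. Put $\chi=(1+\theta)\kappa^2$ and $\Gamma=16\chi3^{m/2}$, and choose*

$$
\rho=\frac{100\kappa}{\sqrt{1+\theta}},\quad \beta_j=4\Gamma\rho^{\,j-1},\quad Q_j=\theta S_j,\quad R_i=qI,\quad q=100\chi^2\Gamma\kappa^2\beta_m.
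$$

*Then Algorithm 1 converges globally. From a consistent start,*

$$
\min_{1\le k\le K}(\mathrm{Res}^k)^2\le\frac{44\,p\,q\,(\Phi(x^0)-\inf\Phi)}{K},\qquad\text{where } q=O\big(\kappa^{18}(3\rho)^{m-1}\big).
$$

With $\tau=0$, Theorems 1–3 identify $\kappa/\sqrt{1+\theta}$, up to absolute constants, as the exponential base of both the penalty spread and the iteration count.

### 2.2. Moderate proximal terms on the nonsmooth blocks

Theorem 3 uses large $R_i$, whereas Deng et al. allow them to be arbitrarily small. Restricting the $R_i$ raises the necessary factor to order $\kappa^2$.

**Theorem 4 (Cycles on convex problems).** *Let $m\ge2$, $\kappa\ge20$, $\theta\ge0$ and $p\ge16(1+2\theta)$. For each case below there is a constraint matrix satisfying A(2) with the following property.*

*Take any $Q_j\succeq0$, any $0\preceq R_i\preceq\theta C_i^{\mathsf T}DC_i$, and penalties that violate the stated condition. Then there are indicator functions $f_i$ of line segments, depending on these parameters, such that (1) with $g=0$ and $\mathbf b=0$ is feasible and Algorithm 1 has an infeasible orbit of period two.*

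*(a) Block rows have dimension two, and the condition is $\beta_{j+1}>(\kappa/20)^2\beta_j$ for all $j<m$.*

*(b) Block rows have dimension one, and the condition is $\beta_{j+2}>(\kappa/20)^2\beta_j$ for all odd $j\le m-2$.*

In case (b) every diagonal penalty matrix is allowed, and a spread of at least $(\kappa/20)^{m-2}$ is still needed. Case (a) is sharp up to a constant.

**Theorem 5 (Global convergence).** *Let Assumption 1 hold, $Q=0$ and $R_i\succ0$. If $\beta_j=\beta_1\rho^{\,j-1}$ with $\beta_1\ge10$ and $\rho\ge36\kappa^2$, then Algorithm 1 converges globally.*

## 3. An exact numerical example

Let $f$ be the indicator of $\{-1,1\}$ and let $g=0$. Take $y_1-y_2=0$ as row 1 and $x-y_2=0$ as row 2. Choose $\beta_1=\beta_2=\beta$, $R_1=\beta/10$ and $Q=0$. Then

$$
(x,y_2,y_1,\lambda_2,\lambda_1)^k=(-1)^k\big(1,\tfrac15,\tfrac15,\tfrac25\beta,0\big)
$$

is an orbit of Algorithm 1. Indeed, from the state $k=0$ the $x$-step minimizes $\frac25x+\frac12(x-\frac15)^2+\frac1{20}(x-1)^2$. This equals $0.72$ at $x=1$ and $0.52$ at $x=-1$. The $y_2$-step solves $-\frac25+(y_2+1)+(y_2-\frac15)=0$, so $y_2=-\frac15$. The remaining updates follow directly.

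For large $\beta$, this example satisfies Assumption 1 of Deng et al. as printed, yet its limit points are infeasible. Their A(4) sets $\bar\beta_i=\max_{j<i}\beta_j$ with $\bar\beta_1=0$, while their Lemma 6 uses $\bar\beta_i$ to bound a sum that includes $j=i$. For fixed parameters and $Q=0$, Theorem 5 supplies a valid condition.

## 4. Conclusion

In both regimes of Table 1, replacing the range assumption by triangular structure costs an exponential spread of the penalties, and we have determined the base up to constants. In the first regime, the iteration count is exponential with a base of the same order. The lower bounds do not cover parameters that vary with the iteration, or unrestricted proximal operators on both groups of blocks at once.

## Impact statement

This work is theoretical. It may inform the choice of solver for problems with long chains of constraints.

## A. Appendix

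### A.1. Proof of Theorem 1

**The instance.** Identify $\mathbb C$ with $\mathbb R^2$, and put $\zeta=e^{2\pi\mathrm i/3}$ and $t=\kappa/6$. The instance is the direct sum of the following components, each with its own coordinates and rows.

*Type I.* There is one component for each triple $(i,j,l)$ in $\{1,\dots,m\}$ of the form $(i,i-1,i-2)$ or $(i,i-1,i-3)$, and each $s\in\{1,2,4,\dots\}\cap[1,t]$. It has zero objective and complex coordinates $z_1,z_2,z_3$ in $y_i,y_j,y_l$, so they are updated in this order. Its constraints, placed in block rows $i,j,l$, are $\sqrt6\,\hat Bz=0$, where

$$
\hat B=\begin{pmatrix}1&0&0\\-s&s&0\\t&t\zeta&t\zeta^2\end{pmatrix},\qquad
\hat B^{-1}=\begin{pmatrix}1&0&0\\1&1/s&0\\1&-\bar\zeta/s&\zeta/t\end{pmatrix}.
$$

*Type II.* For $j=1,2$, block $y_j$ has a real coordinate $z$ with objective $\cos z$. The constraint $z=0$ lies in block row $j$.

*Type III.* For $j=m-1,m$, block $y_j$ has a real coordinate $z$ with zero objective, and there is a scalar nonsmooth block $x$ with objective $|x|$. The constraint $\frac\kappa2(x-z)=0$ lies in block row $j$.

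Since $\|\hat B\|_F^2\le6t^2$ and $\|\hat B^{-1}\|_F^2\le6$, Assumption 1 holds. Every $S_j$ is diagonal, with equal entries on the two parts of each complex coordinate, and so is every spectral $Q_j$. Algorithm 1 therefore acts separately on the components, and it acts complex-linearly on those of Type I.

In the next two lemmas, all matrices are restricted to one Type I component, and adjoints are Hermitian.

**Lemma 1.** *If the iterates are bounded from every start, each eigenvalue $\omega$ of $-G^{-1}P$ satisfies $(\operatorname{Im}\omega)^2\le\frac14-\operatorname{Re}\omega$.*

*Proof.* Write $\omega=w^2$ with $\operatorname{Re}w\ge0$. Then

$$
(\operatorname{Im}\omega)^2+\operatorname{Re}\omega-\tfrac14=\big((\operatorname{Re}w)^2-\tfrac14\big)\big(1+4(\operatorname{Im}w)^2\big).
$$

If the inequality fails, then $\operatorname{Re}w>\frac12$. Also $w\ne1$, because $G+P$ is invertible. Hence $\mu=w/(w-1)$ has $|\mu|>1$. For an eigenvector $y$, the unbounded sequence $(y^k,\lambda^k)=\mu^k(y,wDBy)$ satisfies (2). ∎

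**Lemma 2.** *Under the hypotheses of Theorem 1, take any triple above and put $a=\beta_j/\beta_i$ and $b=\beta_l/\beta_j$. Then*

$$
ab\le\rho^{-2}\sqrt{\max(1,a,b)}.
$$

*Proof.* Put $u=s^2a$, $v=t^2b/s^2$ and $h=uv=t^2ab$. Let $c_1,c_2,c_3$ be the columns of $\hat B^{-1}/\sqrt6$, so that

$$
G^{-1}=c_1c_1^*/\beta_i+c_2c_2^*/\beta_j+c_3c_3^*/\beta_l.
$$

In the order $z_1,z_2,z_3$, the matrix $N$ is the strictly upper triangular part of $G$. Thus

$$
c_1^*Nc_1=-s^2\beta_j+(2\zeta+\zeta^2)t^2\beta_l,\qquad c_2^*Nc_2=-t^2\beta_l/s^2,\qquad c_3^*Nc_3=0.
$$

Using $2\zeta+\zeta^2=\zeta-1$ and $S=G-N-N^*$, we obtain

$$
\operatorname{tr}G^{-1}N=-u-v+(\zeta-1)h,\qquad \operatorname{tr}G^{-1}S=3+2u+2v+3h.
$$

Similarly,

$$
\operatorname{tr}G^{-1}D=\tfrac16\big(1+a+ab+(1+b)s^{-2}+t^{-2}\big)\le\tfrac12(1+a+b+ab).
$$

The trace of $G^{-1}Q$ is real. So the imaginary parts of the three eigenvalues of $G^{-1}(N-Q)$ sum to $\sqrt3h/2$, and their squares sum to at least $h^2/4$. Summing the inequality of Lemma 1 gives

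$$
h^2\le3+4u+4v+6h+4\operatorname{tr}G^{-1}Q\le4(1+\theta)\operatorname{tr}G^{-1}S+2\tau(1+a+b+ab). \tag{3}
$$

We now choose $s$. Let $s_0$ be the point of $[1,t]$ nearest to $(t^2b/a)^{1/4}$, and let $s$ be the power of two in $(s_0/2,s_0]$. Then $u\le a+\sqrt h$ and $v\le4(b+\sqrt h)$. Consequently $\operatorname{tr}G^{-1}S\le8(1+a+b+h)$.

We have $1+\theta+\tau\le W^2$, and $\rho>1$ gives $t^2\ge W$. Hence $\tau ab=\tau h/t^2\le Wh$. With $M=\max(1,a,b)$, inequality (3) yields

$$
h^2\le34Wh+96W^2M.
$$

Therefore $h\le44W\sqrt M$, and $ab=36h/\kappa^2\le\rho^{-2}\sqrt M$. ∎

It remains to rule out penalties that alternately rise and fall.

*Proof of Theorem 1.* Put $\ell_n=\log_\rho\beta_{m+1-n}$, and $d_n=\ell_{n+1}-\ell_n+1$ for $1\le n<m$. For the two kinds of triples, Lemma 2 reads

$$
d_n+d_{n+1}\le\tfrac12\max(0,\ d_n-1,\ d_{n+1}-1), \tag{4}
$$

$$
d_n+d_{n+1}+d_{n+2}\le1+\tfrac12\max(0,\ d_n-1,\ d_{n+1}+d_{n+2}-2). \tag{5}
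$$

By (4), no two consecutive $d_n$ are positive. Set $d_0=d_m=0$. We claim that

$$
d_n+\tfrac12(d_{n-1}^++d_{n+1}^+)\le0\qquad\text{whenever }1\le n<m\text{ and }d_n\le0. \tag{6}
$$

Let $\xi\ge\eta$ be the two numbers $d_{n\pm1}^+$. If $\xi=0$, the claim is immediate. Otherwise (4) gives $d_n\le-\frac12(\xi+\min(\xi,1))$, which proves (6) when $\eta\le1$.

Suppose $\eta>1$. Apply (5) at $n-1$ and write $\sigma=d_n+d_{n+1}$. If $\sigma-2$ attained the maximum, we would have both $\sigma>2$ and $d_{n-1}+\sigma/2\le0$, which is impossible. So the maximum is $d_{n-1}-1$, and

$$
\tfrac12d_{n-1}+d_n+d_{n+1}\le\tfrac12<\tfrac12d_{n+1}.
$$

This proves (6).

Choose $n_0\in\{1,2\}$ and $n_1\in\{m-2,m-1\}$ with $d_{n_0},d_{n_1}\le0$. Every positive $d_n$ between them has two nonpositive neighbors in $[n_0,n_1]$. Summing (6) over the indices in this interval with $d_n\le0$ gives $\sum_{n=n_0}^{n_1}d_n\le0$. Hence $\ell_{n_0}-\ell_{n_1+1}\ge n_1-n_0+1\ge m-3$. ∎

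### A.2. Proof of Theorem 2

In a Type II component, the second-order condition for the subproblem gives

$$
\cos z^k\le(1+\theta+\tau)\beta_j\le W^2\beta_j.
$$

Since $\mathrm{Res}^k\to0$ forces $z^k\to0$, we get $\beta_1,\beta_2\ge W^{-2}$. By Theorem 1, one of the Type III components therefore has

$$
\gamma:=\kappa^2\beta_j/4\ge400\rho^{\,m-1}/W.
$$

In that component, let $R$ and $q$ be the proximal weights of $x$ and $z$, and put $\mu^k=\kappa\lambda^k/2$. For some $\xi^k\in[-1,1]$, the optimality conditions are

$$
\mu^k=q\Delta z^k,\qquad \xi^k+\mu^k+\gamma\Delta z^k+R\Delta x^k=0.
$$

The weighted mean $((\gamma+q)z^k+Rx^k)/(\gamma+q+R)$ thus moves by at most $1/\gamma$ per iteration. It starts at $1$, so it is at least $\frac12$ for $k\le\gamma/2$.

Suppose $\mathrm{Res}^k<\frac12$ for such a $k$. Then $|x^k-z^k|<\frac12$, so $x^k>0$. The two stationarity residuals now give $|1+\mu^k|<\frac12$ and $|\mu^k|<\frac12$, a contradiction. ∎

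### A.3. Lemmas for the upper bounds

Let $N_d$ be the $d$-th block subdiagonal of $G$.

**Lemma 3.** *If $\beta_j=\beta_1\rho^{\,j-1}$ with $\rho>1$, then $D\preceq G\preceq\kappa^2D$ and $D\preceq S\preceq\kappa^2D$. Moreover, for complex vectors $u,y$,*

$$
|u^*N_dy|\le\kappa\rho^{-d/2}\|u\|_D\|y\|_S,\qquad \|Ny\|_{D^{-1}}\le\frac{\kappa}{\sqrt\rho-1}\|y\|_S.
$$

*Proof.* For block upper triangular $T$, the matrix polynomial $T(z)=(z^{l-j}T_{jl})$ is unitarily similar to $T$ when $|z|=1$. By the maximum principle,

$$
\|D^{1/2}TD^{-1/2}\|=\|T(\rho^{-1/2})\|\le\|T\|.
$$

Taking $T=B$ and $T=B^{-1}$ bounds $G$, and hence its diagonal blocks. Next,

$$
|u_{l+d}^*G_{l+d,l}\,y_l|\le\sum_{j\le l}\beta_j\|B_{j,l+d}u_{l+d}\|\,\|B_{jl}y_l\|\le\kappa\sqrt{\beta_l}\,\|u_{l+d}\|\,\|y_l\|_{S_l}.
$$

Use $\beta_l=\rho^{-d}\beta_{l+d}$ and sum over $l$ by Cauchy–Schwarz. Summing over $d$ gives the last bound. ∎

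For the iterates, define

$$
e^k=y^k-Y(x^k),\qquad \delta^k=\nabla g(y^k)+B^{\mathsf T}\lambda^k,\qquad v^k=B^{-1}C\Delta x^k.
$$

Then $r^k=Be^k$. For $k\ge1$, equation (2) gives

$$
\delta^k=-P\Delta y^k,\qquad \Delta y^k=\Delta e^k-v^k,\qquad Ge^k=\Delta\delta^k-\Delta\nabla g(y^k). \tag{7}
$$

Step 1 gives $a^k\in\partial f(x^k)+C^{\mathsf T}\lambda^k$, where

$$
a_i^k=C_i^{\mathsf T}D\Big(B\Delta y^k+\sum_{l>i}C_l\Delta x_l^k\Big)-R_i\Delta x_i^k. \tag{8}
$$

Put $E_k=\|\Delta x^k\|^2+\|\Delta y^k\|^2+\|e^k\|^2$. In the rest of the appendix, constants in $O(\cdot)$ may depend on the problem and the parameters, but not on iteration indices or on the start.

**Lemma 4.** *Algorithm 1 converges globally if there are $c,c'>0$ such that every run satisfies*

$$
\Phi(x^K)+c\sum_{k=l+1}^KE_k\le\Phi(x^l)+c'E_l\qquad\text{for all }K>l\ge1. \tag{9}
$$

*Proof.* The function $\Phi$ is coercive and bounded below, so $x^k$ is bounded and $\sum E_k<\infty$. Then $y^k$ and $\lambda^k$ are bounded too. By (7) and (8), both $\mathrm{Res}^k$ and $\operatorname{dist}(0,\partial\Phi(x^k))$ are $O(\sqrt{E_k})$.

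Suppose $x^k\to\bar x$ along a subsequence. Comparing $x_i^k$ with $\bar x_i$ in Step 1 gives $\limsup f_i(x_i^k)\le f_i(\bar x_i)$ along it. By lower semicontinuity, $f(x^k)\to f(\bar x)$ along it, so limit points are KKT points. Inequality (9) also gives $\limsup\Phi(x^k)\le\liminf\Phi(x^k)$. Thus $\Phi(x^k)\to\Phi_*$, and $\Phi=\Phi_*$ on the compact set $\Omega$ of limit points of $x^k$.

Now let $\Phi$ have the KL property. By Lemma 6 of Bolte et al. (2014), there are $\epsilon>0$ and a continuous concave $\psi$ on $[0,\epsilon)$, with $\psi(0)=0$ and $\psi'>0$, such that

$$
\psi'(\Phi(x)-\Phi_*)\operatorname{dist}(0,\partial\Phi(x))\ge1
$$

whenever $\operatorname{dist}(x,\Omega)<\epsilon$ and $0<\Phi(x)-\Phi_*<\epsilon$. Put $T_l=\sum_{k\ge l}E_k$. Letting $K\to\infty$ in (9) gives

$$
cT_l\le\Phi(x^l)-\Phi_*+(c+c')E_l.
$$

For large $l$ with $E_l>0$, one of two cases holds.

- If $(c+c')E_l\ge cT_l/2$, then $\sqrt{E_l}=O(E_l/\sqrt{T_l})=O(\sqrt{T_l}-\sqrt{T_{l+1}})$.
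- If $\Phi(x^l)-\Phi_*\ge cT_l/2$, then $\sqrt{E_l}=O(\psi'(cT_l/2)E_l)=O(\psi(cT_l/2)-\psi(cT_{l+1}/2))$.

Both bounds telescope, so $\sum\sqrt{E_l}<\infty$. Hence $x^k$ converges, and with it $y^k$ and $\lambda^k$. ∎

### A.4. Proof of Theorem 3

The next lemma explains the improvement from $\kappa^2$ to $\kappa$. Young's similarity treats the tridiagonal part of $G$ exactly, and the remainder has relative size $\kappa/\rho$ instead of $\kappa/\sqrt\rho$.

**Lemma 5.** *With the parameters of Theorem 3, $\|Py\|_{D^{-1}}\le\chi\|y\|_D$. For all complex $y$ and $|z|\le1$,*

$$
\|y\|_D\le\Gamma\,\big\|(G+(1-z)^2P)y\big\|_{D^{-1}}.
$$

*Proof.* The first claim and the case $z=1$ follow from Lemma 3. Otherwise put $w=1/(1-z)$ and $Z=w^2G+P$. Then $\operatorname{Re}w\ge\frac12$, and by conjugation we may assume $\operatorname{Im}w\ge0$. We show that

$$
\|y\|_D\le25\cdot3^{(m-1)/2}\|Zy\|_{D^{-1}}. \tag{10}
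$$

If $\operatorname{Re}(w^2)\ge\frac12$, this follows from

$$
\operatorname{Re}y^*Zy=\big(\operatorname{Re}(w^2)-\tfrac12\big)\|y\|_G^2+\big(\theta+\tfrac12\big)\|y\|_S^2\ge\tfrac12\|y\|_D^2.
$$

Let $\operatorname{Re}(w^2)<\frac12$. Take the square root $\eta$ of $w^2-1$ in the closed first quadrant, and put $\alpha=\eta/w$. Then $\operatorname{Re}\alpha\ge0$ and

$$
1\le|\alpha|^2=|1-1/w|\,|1+1/w|\le3.
$$

Set $H=\operatorname{diag}(\alpha^jI)$ and $\xi=\frac1{w+\eta}+\frac\theta w$. From $Z=(w^2+\theta)S+\eta^2N+w^2N^{\mathsf T}$ we obtain

$$
H^{-1}ZH=w(\eta G+\xi S)+w\eta\sum_{d\ge2}\big[(\alpha^{1-d}-1)N_d+(\alpha^{d-1}-1)N_d^{\mathsf T}\big]. \tag{11}
$$

*The first term.* Both summands of $\xi$ lie in the closed fourth quadrant, and $|w+\eta|\le3|w|$. Hence

$$
\operatorname{Re}\xi\ge\frac{|\xi|}{6|w|},\qquad |\xi|\ge\frac{\sqrt{1/9+\theta^2}}{|w|}\ge\frac{1+\theta}{\sqrt{10}\,|w|}.
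$$

If complex numbers satisfy $\operatorname{Re}A\ge0$ and $\operatorname{Re}A'\ge\epsilon|A'|$ with $0<\epsilon\le1$, then

$$
|A+A'|^2\ge2|A||A'|\big(1-\sqrt{1-\epsilon^2}\big)\ge\epsilon^2|A||A'|.
$$

Apply this with $A=\eta\|y\|_G^2$, $A'=\xi\|y\|_S^2$ and $\epsilon=1/(6|w|)$. Since $|\eta|\ge|w|$,

$$
|y^*w(\eta G+\xi S)y|\ge\frac{\sqrt{1+\theta}}{6\cdot10^{1/4}}\|y\|_G\|y\|_S\ge0.093\sqrt{1+\theta}\,\|y\|_G\|y\|_S.
$$

*The remainder.* We have $|w|^2|\alpha-1|=1/|\alpha+1|\le1$. Therefore

$$
|w\eta|\,|\alpha^{\pm(d-1)}-1|\le(d-1)3^{(d-1)/2}.
$$

By Lemma 3 and $\rho\ge100$, the quadratic form of the remainder in (11) has modulus at most $\|y\|_G\|y\|_S$ times

$$
2\kappa\sum_{d\ge2}(d-1)3^{(d-1)/2}\rho^{-d/2}=\frac{2\sqrt3\,\kappa}{\rho\,(1-\sqrt{3/\rho})^2}\le0.051\sqrt{1+\theta}.
$$

Thus $|y^*H^{-1}ZHy|\ge\|y\|_D^2/25$. The matrix $H$ commutes with $D$ and has condition number at most $3^{(m-1)/2}$, so (10) follows. Finally,

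$$
|w|^2\|y\|_D\le\|w^2Gy\|_{D^{-1}}\le\|Zy\|_{D^{-1}}+\chi\|y\|_D\le\Gamma\|Zy\|_{D^{-1}}.
$$

Dividing by $|w|^2$ completes the proof. ∎

*Proof of Theorem 3.* First assume $f(x^0)<\infty$, and put $\iota=\|e^0\|+\|\delta^0\|$. Fix $K$ and write

$$
[u]=\Big(\sum_{k=1}^K\|u^k\|_D^2\Big)^{1/2},\qquad X^2=\sum_{k=1}^K\|\Delta x^k\|^2.
$$

By A(2), $[v]\le\kappa\sqrt{\beta_m}\,X$.

*The smooth blocks.* Let $\tilde e,\tilde v$ equal $e,v$ for $k\ge1$ and vanish for $k\le0$. By (7), for $k\ge1$,

$$
G\tilde e^k+P\Delta^2\tilde e^k=P\Delta\tilde v^k-\Delta\nabla g(y^k)+\sigma^k,
$$

where $\sigma^1=Pe^0-\delta^0$, $\sigma^2=-Pe^0$, and $\sigma^k=0$ otherwise. Truncating the right side after time $K$ leaves the solution unchanged up to time $K$. By Lemma 5, $(G+(1-z)^2P)^{-1}$ is analytic on the closed unit disk, with gain at most $\Gamma$. Parseval's identity for generating functions gives

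$$
[e]\le\Gamma\big(2\chi[v]+[\Delta y]/\beta_1\big)+O(\iota).
$$

Also $[\Delta y]\le2[e]+[v]+O(\iota)$ and $\beta_1=4\Gamma$. Hence

$$
[e]\le5\chi\Gamma[v]+O(\iota),\qquad [\Delta y]\le11\chi\Gamma[v]+O(\iota). \tag{12}
$$

*The nonsmooth blocks.* Step 1 lowers $\mathcal L$ by at least $\frac q2\|\Delta x^k\|^2$. This means

$$
f(x^k)-f(x^{k-1})+\langle B^{\mathsf T}\lambda^{k-1}+Ge^{k-1},v^k\rangle+\tfrac12\|v^k\|_G^2+\tfrac q2\|\Delta x^k\|^2\le0.
$$

Add the descent lemma for $g$ between $Y(x^{k-1})$ and $Y(x^k)=Y(x^{k-1})-v^k$, and use $G\succeq I$. We get

$$
\Phi(x^k)-\Phi(x^{k-1})+\tfrac q2\|\Delta x^k\|^2\le-\langle\varepsilon^{k-1},v^k\rangle,
$$

where $\varepsilon^k=\delta^k+Ge^k+\nabla g(Y(x^k))-\nabla g(y^k)$. Here $\varepsilon^0=O(\iota)$, and for $k\ge1$,

$$
\|\varepsilon^k\|_{D^{-1}}\le\chi\|\Delta y^k\|_D+2\chi\|e^k\|_D.
$$

By (12), the inner products sum in modulus to at most

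$$
21\chi^2\Gamma[v]^2+O(\iota)[v]\le25\chi^2\Gamma[v]^2+O(\iota^2)\le\tfrac q4X^2+O(\iota^2).
$$

Therefore

$$
\Phi(x^K)+\tfrac q4X^2\le\Phi(x^0)+O(\iota^2). \tag{13}
$$

For an arbitrary run, apply (12) and (13) starting from iterate $l\ge1$. There $f(x^l)<\infty$ and $\iota^2=O(E_l)$. This gives (9), and Lemma 4 proves global convergence.

*Complexity.* A consistent start has $\iota=0$. By (7), (8) and Lemma 3,

$$
\|a^k\|\le(q+\sqrt p\,\kappa^2\beta_m)\|\Delta x^k\|+\kappa^2\sqrt{\beta_m}\|\Delta y^k\|_D,
$$

$$
\|\delta^k\|\le\chi\sqrt{\beta_m}\|\Delta y^k\|_D,\qquad \|r^k\|\le\kappa\|e^k\|_D.
$$

By (12), the $\ell_2$ norms of these three sequences over $1\le k\le K$ are at most $3\sqrt p\,qX$, $qX$ and $qX$. With (13),

$$
\sum_{k=1}^K(\mathrm{Res}^k)^2\le11pq^2X^2\le44pq\,(\Phi(x^0)-\inf\Phi).
$$

The stated order of $q$ follows from $\chi\le\kappa^4$. ∎

### A.5. Proof of Theorem 4

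Take $C_i=I/\sqrt p$, $g=0$ and $\mathbf b=0$.

**Lemma 6.** *Let $p$, $R_i$ and $Q_j$ be as in Theorem 4. If $\|y\|_S^2\ge8\|y\|_G^2$ for some real $y\ne0$, then there are segments containing $0$ whose indicators produce an infeasible orbit of period two.*

*Proof.* Define

$$
r=-4D^{-1}B^{-\mathsf T}Py,\qquad u=r-By,\qquad \lambda=\tfrac12Dr,\qquad c=\tfrac12u+\tfrac32By.
$$

Since $2y^{\mathsf T}Py\ge\|y\|_S^2-\|y\|_G^2$, we have $\langle u,By\rangle_D\le-15\|y\|_G^2$. Hence $\|u\|_D\ge15\|By\|_D$. It follows that $r\ne0$ and

$$
\tfrac14\le\frac{\|u-c\|_D}{\|u+c\|_D}\le\tfrac12.
$$

Identify a plane containing $u-c$ and $u+c$ with $\mathbb C$, isometrically for $\|\cdot\|_D$. Write $u-c=e^\nu(-u-c)$ with $|\nu|^2\le(\ln4)^2+\pi^2<12$, and put $\mu=e^{\nu/p}$. Then

$$
(1+2\theta)|1-\mu|^2\le\frac{12(1+2\theta)}{p^2}\le\frac3{4p}\le\frac{1-|\mu|^{2p}}p\le1-|\mu|^2.
$$

The points $u_i=c+\mu^i(-u-c)$ lead from $u_0=-u$ to $u_p=u$. With $d_i=u_i-u_{i-1}\ne0$, the last inequality gives

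$$
2\langle u_i-c,d_i\rangle_D+2\theta\|d_i\|_D^2=\|u_{i-1}-c\|_D^2\big(|\mu|^2-1+(1+2\theta)|1-\mu|^2\big)\le0. \tag{14}
$$

Put $x_i=\sqrt p\,d_i/2$, so that $Cx=u$. Let $f_i$ be the indicator of the segment $[-x_i,x_i]$.

Start from $(-x,-y,-\lambda)$. On the domain of $f$, Step 1 sees the Lagrangian $x'\mapsto\frac12\|Cx'-c\|_D^2$, up to a constant. Suppose the first $i-1$ blocks have changed sign. Block $i$ then minimizes

$$
\tfrac12\|u_{i-1}+sd_i-c\|_D^2+\tfrac12s^2\|2x_i\|_{R_i}^2\qquad\text{over }s\in[0,1].
$$

This function is strictly convex. Since $\|2x_i\|_{R_i}^2\le\theta\|d_i\|_D^2$, its derivative at $s=1$ is nonpositive by (14). So Step 1 returns $x$.

The identities $B^{\mathsf T}\lambda=-2Py$ and $2\lambda=D(Cx+By)$ are exactly (2). The next iterate is therefore $(x,y,\lambda)$. By symmetry, the following one is $(-x,-y,-\lambda)$. ∎

*Proof of Theorem 4.* Put $t=\kappa/10$. Let $n=2m$ in case (a) and $n=m$ in case (b). Define an upper triangular matrix $\hat B\in\mathbb R^{n\times n}$ by

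$$
(\hat Bz)_l=z_l+t(z_{l+1}-z_{l+2}),\qquad (\hat Bz)_{l+1}=t(z_{l+1}-z_{l+2})\qquad(l\text{ odd}),
$$

omitting all rows and coordinates with index above $n$. The solution of $\hat Bz=r$ is

$$
z_l=r_l-r_{l+1},\qquad z_{l+1}=r_{l+1}/t+r_{l+2}-r_{l+3}.
$$

Absolute row and column sums give $\|\hat B\|\le3t$ and $\|\hat B^{-1}\|\le3$. Since $\|C\|=1$, the matrix $B=3\hat B$ satisfies A(2). In case (a), group rows and coordinates into the pairs $(2j-1,2j)$. In case (b), leave them scalar.

For odd $l\le n-2$, let $y$ have ones in positions $l+1$ and $l+2$, and zeros elsewhere. These positions lie in different blocks, and $\hat By$ is the $(l+2)$-th unit vector. Thus

$$
\|y\|_G^2=9D_{l+2,l+2},\qquad \|y\|_S^2\ge18t^2D_{ll}.
$$

Lemma 6 applies whenever $D_{l+2,l+2}\le(t/2)^2D_{ll}$. In both cases, violating the stated condition means that this holds for some such $l$. ∎

### A.6. Proof of Theorem 5

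Put $s_k=\|\Delta y^k\|_S$. Lemma 3 gives $\|\delta^k\|_{D^{-1}}\le0.2s_k$ and $\|\Delta\nabla g(y^k)\|_{D^{-1}}\le0.1s_k$. For $k\ge2$, equation (7) yields

$$
\|e^k\|_G\le\|Ge^k\|_{D^{-1}}\le0.3s_k+0.2s_{k-1},\qquad\text{so}\qquad \|e^k\|_G^2\le0.15s_k^2+0.1s_{k-1}^2.
$$

Step 1 lowers $\mathcal L$ by at least $\frac12\sum_i\|\Delta x_i^k\|_{R_i}^2$. Step 2 lowers it by at least $\frac12s_k^2-\frac12\|\Delta y^k\|^2\ge0.45s_k^2$. Step 3 raises it by $\|e^k\|_G^2$. Hence $V^k=\mathcal L(x^k,y^k,\lambda^k)+0.15s_k^2$ satisfies

$$
V^k\le V^{k-1}-\tfrac12\sum_i\|\Delta x_i^k\|_{R_i}^2-\tfrac12\|e^k\|_G^2-0.075s_k^2\qquad(k\ge2). \tag{15}
$$

For $k\ge1$ we also have

$$
V^k-\Phi(x^k)=\big(g(y^k)-\langle\nabla g(y^k),e^k\rangle-g(y^k-e^k)\big)+\langle\delta^k,e^k\rangle+\tfrac12\|e^k\|_G^2+0.15s_k^2.
$$

The first bracket has modulus at most $\frac12\|e^k\|^2\le0.05\|e^k\|_G^2$. So $V^k-\Phi(x^k)=O(E_k)$, and

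$$
V^k-\Phi(x^k)\ge0.45\|e^k\|_G^2-0.2s_k\|e^k\|_G+0.15s_k^2\ge0.
$$

Summing (15) from $l+1$ to $K$ now gives (9), and Lemma 4 completes the proof. ∎
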